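# Mixed constrained control problems with loss of rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necessary conditions are proved for optimal control problems with mixed equality and inequality constraints whose Jacobian with respect to the control loses rank along the optimal process. The data are smooth and the set constraints are convex. The optimal control is assumed bounded, and continuously differentiable near the closed set where rank is lost. No structure is imposed on that set. Suppose that the Jacobian of the active constraints and of their first time derivatives has corank at most one. It then determines a finite set of exceptional instants and, provided these are interior, a weak maximum principle holds with an integrable costate. The costate may be unbounded at the exceptional instants. If there are none, it is absolutely continuous and the constraint multipliers are integrable. For strong minimizers we add the maximum condition, over regular controls at regular instants. Corank one is best possible: there are polynomial problems of corank two whose minimizers have no multipliers, even among distributions.

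*Keywords:* Optimal control; Mixed constraints; Maximum principle; Singular differential-algebraic equations; Vanishing viscosity

## 1. Introduction

The multiplier rule for problems with mixed equality constraints is usually derived by solving the constraints for part of the control. This paper studies what remains of the rule when that cannot be done.

We work with the problem

$$
\text{(P)}\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x(t),u(t),v(t))\,dt\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t)) & \text{a.e.},\\
0=b(t,x(t),u(t),v(t)) & \text{a.e.},\\
0\ge g(t,x(t),u(t),v(t)) & \text{a.e.},\\
v(t)\in V & \text{a.e.},\\
\Phi(x(0),x(1))\in C.
\end{cases}
$$

All variables are finite dimensional. Write $w=(u,v)$ and $h=(b,g)$. A process is a pair $(x,w)\in W^{1,1}\times L^\infty$ satisfying the constraints. A process $(\bar x,\bar w)$ is a *weak local minimizer* if it is optimal among processes with $(x,w)$ uniformly close to $(\bar x,\bar w)$. It is a *strong local minimizer* if closeness is asked of $x$ alone. A bar over a function indicates evaluation along $(\bar x,\bar w)$.

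Classical results require some matrix to have full row rank. Hestenes [13] uses $\bar h_u$. Páles and Zeidan [19] use

$$
D(t)=\begin{bmatrix}\bar b_u(t)&0\\ \bar g_u(t)&\operatorname{diag}\{-\bar g_i(t)\}\end{bmatrix}.\tag{1}
$$

In a search for minimal hypotheses, de Pinho [8] considers the matrix $\bar h^a_u(t)$. The superscript $a$ means that only the rows of $b$ and of the inequalities active at $t$ are kept.

For inequalities, rank conditions can be dropped at the price of measure multipliers. This is the theory of Dubovitskii and Milyutin [11,16]; see also [2,3]. It retains full rank of $b_u$, and splitting an equality into two inequalities only makes its conditions trivially solvable. Becerril and de Pinho [4] assume instead that an operator associated with the equalities has closed range, and obtain finitely additive multipliers.

Other work replaces full rank by constant rank [1], bounded slope [6], calmness with a weak basic constraint qualification [15], or an asymptotic qualification [17]. The conditions of [6,15] are designed to rule out covectors $\psi$ with $\psi b_u=0$ and $\psi b_x\ne0$. Such covectors appear at singular points of implicit differential equations, and they are our subject. Results on higher index systems [12,14] admit them, but under a fixed structure or constant rank hypotheses.

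We allow the rank to change, both along the process and near it. Our hypotheses concern the matrices

$$
\Upsilon(t,s)=\begin{bmatrix}\bar h^a_u(t)&0\\[2pt] \bar h^a_x(t)\bar f_u(t)+s\,\big(\tfrac{d}{dt}\bar h_u\big)^a(t)&\bar h^a_u(t)\end{bmatrix},\qquad 0\le s\le1.\tag{2}
$$

For $s=1$ this is the Jacobian, with respect to $(u,\dot u)$, of the active constraints and their time derivatives, that is, of the first derivative array [5]. For smooth data, convex $V$ and $C$, and an optimal control of class $C^1$ near the instants where rank is lost, we prove the following.

- If $\Upsilon(t,s)$ has corank at most one for all $s\in[0,1]$, the weak maximum principle holds with an absolutely continuous costate and integrable multipliers. No value of $s$ can be omitted.
- If this is known at interior instants only for $s=1$, the principle holds with an integrable costate. A value of $s$ at which the corank rises to two bounds the rate at which the costate can blow up.
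- With corank two the multiplier rule is false, even if multipliers are allowed to be distributions.

After the regular constraints are eliminated, one scalar equation remains that cannot be solved for the control. We differentiate it, add a small viscosity term, and construct admissible variations by a comparison argument. This device is borrowed from Hamilton–Jacobi theory [7], and it depends on the equation being scalar. Our obstruction for two equations is adapted from the delayed loss of stability found by Shishkova [22] and studied by Neishtadt [18].

## 2. Preliminaries

Multipliers and gradients are row vectors. $N_C$ is the normal cone of convex analysis, and $|\cdot|_1$ is the $\ell^1$ norm. Neighbourhoods of instants are relative to $[0,1]$. Other compact time intervals are reduced to $[0,1]$ by scaling.

The *corank* of a matrix is the dimension of its left kernel. Writing out that kernel gives

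$$
\operatorname{corank}\begin{bmatrix}A&0\\ B&A\end{bmatrix}=\operatorname{corank}A+\dim\{\psi:\ \psi A=0,\ \psi B|_{\ker A}=0\}.\tag{3}
$$

We use the following uniform implicit function theorem (cf. [9]). Let $\Psi(t,z,\eta)$ be measurable in $t$ and $C^2$ in $(z,\eta)$ near the origin, with bounds independent of $t$. Suppose that $\Psi(t,0,0)=0$ and that $\Psi_\eta(t,0,0)^{-1}$ is bounded. Then $\Psi=0$ has a small solution $\eta(t,z)$, with the same regularity and with $\eta(t,0)=0$, on a ball independent of $t$. It is obtained by iterating the contraction $\eta\mapsto\eta-\Psi_\eta(t,0,0)^{-1}\Psi(t,z,\eta)$.

We also need a selection principle of Helly type, related to that of [21].

**Lemma 2.1.** *Let $(\zeta_\nu)$ be a uniformly bounded sequence of continuous real functions on a compact interval. Let $\omega$ be nondecreasing, with $\omega(0+)=0$. Suppose that*
$$\zeta_\nu(t')-\zeta_\nu(t'')\le\omega(|t'-t''|)$$
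*whenever $t'$ is an interior local maximum point and $t''$ an interior local minimum point of $\zeta_\nu$. Then a subsequence converges outside a countable set.*

**Proof.** Fix rationals $\alpha<\beta$, and $\varrho>0$ with $\omega(\varrho)<\beta-\alpha$. Let $S_\nu$ be the union of those components of $\{\zeta_\nu>\alpha\}$ that contain a point where $\zeta_\nu\ge\beta$. Mark one such point in each component.

No interval of length $\varrho$ contains three marked points. Otherwise it would contain an interior local maximum of value at least $\beta$, in the middle component, and an interior local minimum of value at most $\alpha$. Hence the number of components of $S_\nu$ is bounded in $\nu$.

Pass to a diagonal subsequence along which, for every pair $(\alpha,\beta)$, this number is eventually constant and the endpoints of the components converge. Let $t$ be none of the countably many limits. For each pair, either $t\in S_\nu$ eventually or $t\notin S_\nu$ eventually. This excludes $\liminf\zeta_\nu(t)<\alpha<\beta<\limsup\zeta_\nu(t)$. □

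## 3. Main results

Fix a process $(\bar x,\bar w)$. An instant is *regular* if $\det DD^{\mathrm T}$ is essentially bounded away from zero near it. The remaining instants form a compact set $Z$, the *singular set*. We assume:

**(H1)** $L,f,b,g$ are of class $C^2$, $l,\Phi$ are of class $C^1$, and $V,C$ are closed and convex.

**(H2)** $\bar w$ is of class $C^1$ on a neighbourhood of $Z$.

On that neighbourhood, $Z$ is exactly the set where $\bar h^a_u(t)$ fails to have full row rank. Elsewhere $\bar w$ is only bounded and measurable. The set $Z$ may be finite, an interval or a Cantor set. With $\sigma=(q,r)$, put

$$H=pf+\sigma h-\lambda L=pf+qb+rg-\lambda L.$$

**Theorem 3.1.** *Let $(\bar x,\bar w)$ be a weak local minimizer for* (P). *Assume* (H1), (H2) *and*

$$
\operatorname{corank}\Upsilon(t,s)\le1\qquad\text{for all }t\in Z,\ s\in[0,1].\tag{4}
$$

*Then there exist $\lambda\ge0$, $\gamma\in N_C(\Phi(\bar x(0),\bar x(1)))$, $p\in W^{1,1}$, $\sigma=(q,r)\in L^1$ and vectors $\sigma^j=(q^j,r^j)$, $j=0,1$, such that*

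(i) $(\lambda,\gamma,p)\ne0$;

(ii) $-\dot p=\bar H_x$ *and* $\bar H_u=0$ *a.e.;*

(iii) $\bar H_v\,(v-\bar v)\le0$ *a.e., for every $v\in V$;*

(iv) $r\le0$ *and* $r_i\bar g_i=0$ *a.e., for every $i$;*

(v) $\big(p(0)+\sigma^0\bar h_x(0),\,-p(1)+\sigma^1\bar h_x(1)\big)=(\lambda\nabla l+\gamma\nabla\Phi)(\bar x(0),\bar x(1))$;

(vi) $\sigma^j=0$ *if $j\notin Z$, while $\sigma^jD(j)=0$, $r^j\le0$ and $\sigma^j\bar h_v(j)\in N_V(\bar v(j))$ if $j\in Z$.*

When $0,1\notin Z$ these are the usual conditions. The vectors $\sigma^j$ account for the restrictions that a singular constraint can place on the endpoints.

We now weaken (4) to the following two hypotheses.

**(H3)** $\operatorname{corank}\Upsilon(t,1)\le1$ for all $t\in Z$.

Under (H3), formula (3) shows that for each $\tau\in Z$ at most one $s$ gives $\Upsilon(\tau,s)$ corank two. If such an $s$ lies in $[0,1)$, we call $\tau$ *exceptional* and $s=s(\tau)$ its *exponent*. Let $\Sigma$ be the set of exceptional instants.

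**(H4)** $0,1\notin\Sigma$.

**Theorem 3.2.** *Let $(\bar x,\bar w)$ be a weak local minimizer for* (P), *and assume* (H1)–(H4). *Then $\Sigma$ is finite, and the conclusions of Theorem 3.1 hold with these changes:*

(a) *$p$ is integrable on $[0,1]$ and locally absolutely continuous off $\Sigma$;*

(b) *$\sigma$ is a distribution of order at most one, integrable outside each neighbourhood of $\Sigma$;*

(c) (ii)–(iv) *hold in the sense of distributions on $(0,1)$, and* (i) *reads $(\lambda,\gamma,p,\sigma)\ne0$.*

*Moreover, for $\tau\in\Sigma$ and every $s>s(\tau)$,*

$$
|p(t)|+|t-\tau|\,|\sigma(t)|=O(|t-\tau|^{-s})\qquad\text{as }t\to\tau.\tag{5}
$$

The products in (c) are defined because the coefficients are $C^1$ near $\Sigma$.

As an illustration, take scalar $x$ and $u$, with $\dot x=u$ and the constraint $\alpha(t,x)u=\beta(t,x)$. At a singular instant the trajectory passes through an equilibrium of the planar field $(\alpha,\beta)$, along an eigenvector. Let $\lambda_\parallel$ be the corresponding eigenvalue and $\lambda_\perp$ the other one. The lower left entry of (2) is then $s\lambda_\parallel-\lambda_\perp$. Thus Theorem 3.1 covers passage through a saddle, or through a node along its weak direction. Theorem 3.2 covers interior passage along the strong direction, with exponent $\lambda_\perp/\lambda_\parallel$.

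Let $\mathcal R(t)$ be the set of controls $w=(u,v)$, $v\in V$, that satisfy the mixed constraints at $(t,\bar x(t))$ and at which the $u$-Jacobian of the active constraints has full row rank.

**Theorem 3.3.** *If the process in Theorem 3.1 or 3.2 is a strong local minimizer, the multipliers can be chosen so that, for a.e. $t\notin Z$ and all $w\in\mathcal R(t)$,*

$$p(t)f(t,\bar x(t),w)-\lambda L(t,\bar x(t),w)\le p(t)\bar f(t)-\lambda\bar L(t).$$

We turn to sharpness. The next theorem applies to *every* smooth linear system that violates (H3) on an interval. Here and below, complex variables stand for pairs of real ones.

**Theorem 3.4.** *Let $A,B,E,D$ be $C^\infty$ matrix functions on $[0,1]$ such that*
$$\operatorname{corank}\begin{bmatrix}D&0\\EB+\dot D&D\end{bmatrix}\ge2$$
*on some nondegenerate interval. Then there is a $C^\infty$ function $Q$ such that zero is a strong local minimizer for the free endpoint problem*

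$$
\text{Minimize } y(0):\qquad \dot x=Ax+Bu,\quad\dot y=0,\quad Ex+Du=y^2Q(t,x,y,u),\tag{6}
$$

*while* (ii) *and* (v) *force $\lambda=0$. For the polynomial instance*

$$
\dot z=u,\qquad\dot y=0,\qquad(t-i)z=y^2(u+1),\qquad z,u\in\mathbb C,\ t\in[-2,2],\tag{7}
$$

*with cost $y(-2)$, they force all multipliers to vanish, even if $p$ and $q$ are allowed to be distributions.*

So the only multipliers that (6) can have are the abnormal multipliers of its linear part. Consider constant matrices that have none, and adjoin a constant state $y$. By Theorems 3.1 and 3.4, condition (H3) is then necessary and sufficient for the rule to hold at every smooth minimizer, of a problem satisfying (H1), with that linearization.

Failure of the hypotheses at a single instant can also be fatal.

**Proposition 3.5.** *In each of the following cases there is a problem on $[-1,1]$, with polynomial data and free endpoints, that has a weak local minimizer with the stated properties.*

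(a) *Let $s_0\in[0,1]$ be given. The minimizer is zero, $Z=\{0\}$, and* (4) *fails only at $s=s_0$. The conclusion of Theorem 3.1 is false. If $0<s_0<1$, every costate in Theorem 3.2 is a nonzero multiple of $t^{-s_0}$ for $t>0$. If $s_0=1$, the conclusion of Theorem 3.2 is false too.*

(b) *The minimizer is zero, $Z=\{0\}$, and $\Upsilon(0,s)$ has corank two for all $s$. There are no nonzero multipliers, even among distributions.*

(c) *The matrices* (2) *are constant and of corank one, and $\bar w$ has a single jump. There are no nonzero multipliers.*

We do not claim that every isolated instant of corank two destroys the rule. Nor do we decide whether continuity of $\bar w$ could replace (H2) under a suitable form of (H3).

## 4. Proof of Theorems 3.1 and 3.2

Condition (4) says that (H3) holds and $\Sigma=\emptyset$. We therefore assume (H1)–(H4) throughout. An additional state absorbs $L$. It does not change (2), and its costate is the constant $-\lambda$. So we take $L=0$.

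**Step 1.** We remove the inequalities.

Introduce a free control $u'$ and a control $v'\ge0$, both with reference value zero. Replace $g\le0$ by

$$g_i(t,x,u,v)-\bar g_i(t)(1+u_i')+v_i'=0 .$$

For $|u'|\le1$ this implies $g\le0$, so weak local minimality is preserved. The Jacobian of the constraints with respect to $(u,u')$ is the matrix $D$ of (1). Conditions (ii) and (iii) for the new controls amount to (iv).

Let $t\in Z$. The left kernel of $D(t)$ is that of $\bar h_u^a(t)$, padded with zeros. By (H3) and (3), it is spanned by a unit vector $\psi(t)$. The kernel of $D(t)$ projects onto $\ker\bar h^a_u(t)$, and in it the components $u'_i$ of active index are free. On $\ker D(t)$ define the linear form

$$\ell_s(t)(u,u')=\psi\bar h_x\bar f_uu+s\,\psi\dot D\,(u,u').$$

It differs from $\psi(\bar h_x\bar f_u+s\frac{d}{dt}\bar h_u)u$ by multiples of $\dot{\bar g}_iu_i'$ with $i$ active. These terms vanish if $0<t<1$, since $\bar g_i$ has a maximum at $t$. At an endpoint we may choose those $u'_i$ to be zero. Hence (3), (H3) and (H4) give

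$$
\ell_1(t)\ne0\ \text{ for } t\in Z,\qquad \Sigma=\{t\in Z:\ \ell_s(t)=0\text{ for some }s\in[0,1]\}.\tag{8}
$$

From now on $u,v,V,h$ denote the enlarged objects, so that $\bar h_u=D$. We let $z=(x,u,v)$ denote the deviation from the reference process, and we subtract the reference values from $f,l,\Phi$ and $C$. The minimizer becomes $z=0$, with cost zero, and the control constraint becomes $v(t)\in V-\bar v(t)$.

The functions $f,h$ now have the following properties. They vanish at $z=0$, are measurable in $t$, and are $C^2$ in $z$ near zero with bounds independent of $t$. For $t$ near $Z$, they and their $z$-gradients are $C^1$ in $(t,z)$.

**Step 2.** We reduce the constraints to one scalar equation.

Choose a neighbourhood $O$ of $Z$, a finite union of compact intervals, on which the last property holds and the least eigenvalue of $DD^{\mathrm T}$ is simple. Let $\psi$ be a corresponding unit eigenvector of class $C^1$. The matrix $M=DD^{\mathrm T}+\psi^{\mathrm T}\psi$ is invertible on $O$, and $\psi M^{-1}=\psi$ on $Z$.

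Adapting a construction of [8], define $\eta(t,z)$ implicitly by

$$
h(t,x,u+D^{\mathrm T}\eta,v)+\psi^{\mathrm T}\psi\,\eta=0,\tag{9}
$$

and put

$$F(t,z)=f(t,x,u+D^{\mathrm T}\eta,v),\qquad G(t,z)=-\psi\eta .$$

These functions inherit the properties of $f$ and $h$. The control $u+D^{\mathrm T}\eta$ satisfies $h=0$ exactly when $G=0$. At $z=0$,

$$
\bar F_z=\bar f_z-\bar f_uD^{\mathrm T}M^{-1}\bar h_z,\qquad\bar G_z=\psi M^{-1}\bar h_z.\tag{10}
$$

In particular, $\bar G_u$ vanishes precisely on $Z$.

With any $C^1$ control direction $e(t)$ we associate

$$a=\bar G_ue,\qquad c=\bar G_x\bar F_ue,\qquad\kappa=c+\dot a .$$

The functions $a,c$ are $C^1$, and $a=0$ on $Z$. If $\tau\in Z$ and $D(\tau)e(\tau)=0$, then (10) gives

$$
c(\tau)+s\,\dot a(\tau)=\ell_s(\tau)e(\tau).\tag{11}
$$

We shall use three choices of $e$.

**(E1)** Let $\tau\in Z\setminus\Sigma$. The segment joining $\ell_0(\tau)$ to $\ell_1(\tau)$ misses the origin. By separation, some constant $e\in\ker D(\tau)$ gives $c(\tau)>0$ and $\kappa(\tau)>0$.

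**(E2)** Let $\tau\in\Sigma$. A constant $e\in\ker D(\tau)$ with $\ell_1(\tau)e\ne0$ gives $\dot a(\tau)\neq0$ and $c(\tau)=-s(\tau)\dot a(\tau)$.

**(E3)** The $C^1$ matrix $\Pi=\mathrm{Id}-D^{\mathrm T}M^{-1}D$ is, on $Z$, the orthogonal projector onto $\ker D$. Let $e=\Pi e_0$, where $e_0\in C^1$ is uniformly close to the transpose of $\psi(\bar h_x\bar f_u+\dot D)$. By (8) and (11), $\kappa\ge2\kappa_0$ on $Z$ for some $\kappa_0>0$.

By (E2), each point of $\Sigma$ is isolated in $Z$. By (8) and the continuity of $\Pi$, the set $\Sigma$ is closed. It is therefore finite.

Fix $e$ as in (E3), and put $\Gamma=\frac d{dt}\bar G_x+\bar G_x\bar F_x$. Let $K_1\ge1$ bound $|\bar F_x|$, $|\bar F_ue|$ and $|\Gamma|$ on $O$, and set $\Lambda=4K_1^2/\kappa_0$. Choose a neighbourhood $I\subset O$ of $Z$, made of finitely many disjoint nondegenerate compact intervals $I_j$, on which

$$
\kappa\ge\kappa_0,\qquad(K_1+\Lambda)|a|\le\kappa_0/8.\tag{12}
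$$

Outside $I$ the inverse of $DD^{\mathrm T}$ is essentially bounded. There we define $M,\eta,F,G$ by the same formulas with $\psi=0$, using the uniform implicit function theorem. Then (10) holds a.e. on $[0,1]$, and zero is a weak local minimizer of $l$ subject to

$$
\dot x=F(t,z),\qquad G(t,z)=0\ \text{ a.e. on }I,\qquad v\in V-\bar v,\qquad\Phi(x(0),x(1))\in C.\tag{13}
$$

Finally, let $K(t)$ equal $K_1$ on $I$ and a constant bound for $|\bar F_x|$ elsewhere. Define

$$W(t)=\exp\Big(\Lambda t+\int_0^tK\Big)\ge1 .$$

On $I$ we have $\dot W=(K_1+\Lambda)W$.

**Step 3.** We solve a viscous version of (13).

Let $\mathcal X$ be the convex cone of all $\xi=(x_0,u,v,d_0,d_1)$ with these properties:

- $w=(u,v)$ is bounded and measurable, and is $C^1$ on $I$;
- $d_0\ge0$;
- for some $\varepsilon>0$, $\varepsilon v\in V-\bar v$ a.e. and $\varepsilon d_1\in C$.

Let $x_\xi$ solve $\dot x=\bar F_xx+\bar F_ww$, $x(0)=x_0$. On $I$ put $\rho_\xi=\bar G_xx_\xi+\bar G_ww$. Set

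$$T\xi=\Big(\big(\textstyle\int_{I_j}\rho_\xi\big)_j,\ \ \nabla l\,(x_\xi(0),x_\xi(1))+d_0,\ \ \nabla\Phi\,(x_\xi(0),x_\xi(1))-d_1\Big)\in\mathbb R^N,$$

where the gradients are taken at the origin. This step and the next prove the following.

**Claim.** *The cone $\{(\dot\rho_\xi,T\xi):\xi\in\mathcal X\}$ is not dense in $C(I)\times\mathbb R^N$.*

Suppose that it is dense. Let $K_2\ge1$ bound the $\ell^1$ norm of

$$\Big(\big(\textstyle\int_{I_j}(\bar G_x\hat x+a\zeta)\big)_j,\ \nabla l\,(\hat x(0),\hat x(1)),\ \nabla\Phi\,(\hat x(0),\hat x(1))\Big)$$

over all continuous $\hat x,\zeta$ with $|\hat x|\le K_1W/\Lambda$ and $|\zeta|\le W$. Put $\delta=1/(4K_2)$.

For each coordinate vector $\mathbf e_i$ of $\mathbb R^N$, choose $\xi_i^\pm\in\mathcal X$ with $\|\dot\rho_{\xi_i^\pm}\|_\infty\le\kappa_0\delta/4$ and $|T\xi_i^\pm\mp\mathbf e_i|_1\le1/4$. For $y\in\mathbb R^N$ let $\xi=\xi(y)=\sum_i(y_i^+\xi_i^++y_i^-\xi_i^-)$, where $y_i^\pm=\max\{\pm y_i,0\}$. Write $u_y,v_y$ for its controls. If $|y|_1\le\varepsilon$, then

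$$
\|\dot\rho_\xi\|_\infty\le\kappa_0\delta\varepsilon/4,\qquad|T\xi-y|_1\le\varepsilon/4.\tag{14}
$$

Consider the closed convex set

$$\mathcal K=\{(y,\zeta)\in\mathbb R^N\times C(I):\ |y|_1\le\varepsilon,\ |\zeta|\le\delta\varepsilon W\}.$$

The $\xi_i^\pm$ are now fixed, and all remainders below are uniform on $\mathcal K$ as $\varepsilon\to0$. Given $(y,\zeta)\in\mathcal K$, extend $e\zeta$ by zero outside $I$ and solve

$$\dot x=F(t,x,u_y+e\zeta,v_y),\qquad x(0)=x_\xi(0).$$

Then $x=O(\varepsilon)$ and $|\dot x-\dot x_\xi|\le K|x-x_\xi|+K_1\delta\varepsilon W+o(\varepsilon)$. Gronwall's inequality gives

$$
|x-x_\xi|\le K_1\delta\varepsilon W/\Lambda+o(\varepsilon).\tag{15}
$$

The nonlinear counterpart of $T$ is

$$\mathcal T(y,\zeta)=\Big(\big(\textstyle\int_{I_j}G(t,x,u_y+e\zeta,v_y)\,dt\big)_j,\ \ l(x(0),x(1))+d_0,\ \ \Phi(x(0),x(1))-d_1\Big).$$

By (14), (15) and the choice of $\delta$, for small $\varepsilon$,

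$$
|\mathcal T(y,\zeta)-y|_1\le3\varepsilon/4.\tag{16}
$$

For $t\in I$ define

$$\Delta_y(t,x,\zeta)=G_t+G_xF+G_u(\dot u_y+\dot e\zeta)+G_v\dot v_y,$$

with $F$ and the derivatives of $G$ evaluated at $(t,x,u_y+e\zeta,v_y)$. Let $\tilde a(t)$ denote $G_ue$ along the trajectory above, so that $\tilde a=a+O(\varepsilon)$. When $\zeta$ is $C^1$, the total derivative of $G$ along that trajectory is $\tilde a\dot\zeta+\Delta_y$.

Since $G$ and $G_z$ are $C^1$, the derivative $G_{tz}=G_{zt}$ exists and is continuous. Thus $\Delta_y$ is continuously differentiable in $(x,\zeta,u_y,v_y,\dot u_y,\dot v_y)$, uniformly in $t$, and it vanishes at the origin. Linearizing gives

$$
\Delta_y=\dot\rho_\xi+\Gamma(x-x_\xi)+\kappa\zeta+o(\varepsilon),\qquad\partial_\zeta\Delta_y=\kappa+o(1).\tag{17}
$$

By (14), (15) and the value of $\Lambda$, for small $\varepsilon$,

$$
|\Delta_y-\kappa\zeta|\le\tfrac34\kappa_0\delta\varepsilon W,\qquad\partial_\zeta\Delta_y\ge\kappa_0/2 .\tag{18}
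$$

The second inequality holds for all real $\zeta$ with $|\zeta|\le\delta\varepsilon\max W$. Fix such an $\varepsilon$, small enough also that $(K_1+\Lambda)|\tilde a-a|\le\kappa_0/16$.

For $\nu>0$, let $\hat\zeta$ solve on each $I_j$ the linear Dirichlet problem

$$\mathcal L\hat\zeta:=-\nu\ddot{\hat\zeta}+\tilde a\dot{\hat\zeta}+\kappa\hat\zeta=\kappa\zeta-\Delta_y(t,x,\zeta),\qquad\hat\zeta|_{\partial I_j}=0 .$$

Because $\kappa>0$, the comparison principle holds and there is a unique $C^2$ solution. If $\nu(K_1+\Lambda)^2\le\kappa_0/16$, then (12) gives $\mathcal LW\ge\frac34\kappa_0W$. Comparison with $\pm\delta\varepsilon W$, using (18), yields $|\hat\zeta|\le\delta\varepsilon W$.

Put $y^*=(0,-\varepsilon/4,0)$, with the nonzero entry in the cost component. By (16), the map

$$(y,\zeta)\mapsto\big(y-\mathcal T(y,\zeta)+y^*,\ \hat\zeta\big)$$

sends $\mathcal K$ into itself. For fixed $\nu$ the functions $\hat\zeta$ are bounded in $C^2$. The map is therefore compact and, by uniqueness for the Dirichlet problem, continuous. Schauder's theorem provides a fixed point $(y_\nu,\zeta_\nu)$, with trajectory $x_\nu$. It satisfies

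$$
\mathcal T(y_\nu,\zeta_\nu)=y^*,\qquad\nu\ddot\zeta_\nu=\tilde a\dot\zeta_\nu+\Delta_{y_\nu}(t,x_\nu,\zeta_\nu).\tag{19}
$$

Hence $G-\nu\dot\zeta_\nu$ is constant on each $I_j$. Both terms have integral zero there, so

$$
G(t,x_\nu,u_{y_\nu}+e\zeta_\nu,v_{y_\nu})=\nu\dot\zeta_\nu\quad\text{on }I.\tag{20}
$$

**Step 4.** We let the viscosity tend to zero.

Keep $\varepsilon$ fixed. The $x_\nu$ are uniformly Lipschitz. So the functions $t\mapsto\Delta_{y_\nu}(t,x_\nu(t),\zeta)$ have a modulus of continuity $\omega$ that is independent of $\nu$ and of $|\zeta|\le\delta\varepsilon\max W$.

By (19), $\Delta_{y_\nu}\le0$ at an interior local maximum point $t'$ of $\zeta_\nu$ in $I_j$, and $\Delta_{y_\nu}\ge0$ at an interior local minimum point $t''$. The second inequality in (18) then gives

$$\zeta_\nu(t')-\zeta_\nu(t'')\le2\omega(|t'-t''|)/\kappa_0 .$$

By Lemma 2.1, along a sequence $\nu\to0$ the $\zeta_\nu$ converge boundedly a.e. to some $\zeta$. We may also assume that $y_\nu\to y$ and that $x_\nu\to x$ uniformly.

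The state equation passes to the limit by dominated convergence. The right side of (20) tends to zero in distributions, so the limit satisfies $G=0$ a.e. on $I$. From (19),

$$l(x(0),x(1))\le-\varepsilon/4,\qquad \Phi(x(0),x(1))=d_1.$$

For small $\varepsilon$, convexity gives $d_1\in C$ and $v_y\in V-\bar v$. We have found solutions of (13), of uniform size $O(\varepsilon)$, with negative cost. This contradicts minimality and proves the Claim.

**Step 5.** We separate, and show that the separating measure has a density.

By the Claim and the Hahn–Banach theorem, there are a signed measure $\mu$ on $I$, numbers $\vartheta_j,\lambda$ and a vector $\gamma$, not all zero, such that

$$(-\vartheta,\lambda,\gamma)\,T\xi-\int_I\dot\rho_\xi\,d\mu\ge0\qquad\text{for all }\xi\in\mathcal X.$$

Varying $d_0,d_1$ gives $\lambda\ge0$ and $\gamma\in N_C(0)$. We regard $\vartheta$ as the function equal to $\vartheta_j$ on $I_j$ and to zero elsewhere. Write $(p_0,-p_1)=\lambda\nabla l+\gamma\nabla\Phi$, and let $\pi$ solve

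$$\pi(t)=p_1+\int_t^1(\pi\bar F_x+\vartheta\bar G_x)\,dt'+\int_{[t,1]}\Gamma\,d\mu .$$

Substitute $\dot\rho_\xi=\Gamma x_\xi+\bar G_x\bar F_ww+\frac d{dt}(\bar G_ww)$ and integrate $d(\pi x_\xi)$. Since $x_0$ is arbitrary, we obtain $\pi(0)=p_0$ and

$$
\int_0^1(\pi\bar F_w+\vartheta\bar G_w)w\,dt+\int_I\Big[\bar G_x\bar F_ww+\frac d{dt}(\bar G_ww)\Big]d\mu\le0\tag{21}
$$

for all $w$ allowed in $\mathcal X$.

Let $e$ be any $C^1$ direction and $\chi$ any smooth function. Take $w=\pm(\chi e,0)$ on $I_j$ and $w=0$ elsewhere. With all terms restricted to $I_j$ and extended by zero, we get

$$
\frac d{dt}(a\mu)=\kappa\mu+\varphi\quad\text{in }\mathcal D'(\mathbb R),\qquad\varphi=\pi\bar F_ue+\vartheta a .\tag{22}
$$

Thus $a\mu=R\,dt$ for a function $R$ of bounded variation.

Take $e$ as in (E3), and let $Z_a=\{t\in I_j:a(t)=0\}$. On $I_j\setminus Z_a$ the measure $\mu$ has the integrable density $R/a$. Also $R=0$ a.e. on $Z_a$ and outside $I_j$. If $\tau\in Z_a$, then $a(t)=O(|t-\tau|)$, so $R(t)/(t-\tau)$ is integrable. It follows that $R(\tau\pm)=0$.

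Consequently $dR$ gives mass zero to every closed or open interval with endpoints in $Z_a$. Removing the complementary intervals, we find $dR([\tau_1,\tau_2]\cap Z_a)=0$ for all $\tau_1\le\tau_2$ in $Z_a$. So the restriction of $dR$ to $Z_a$ is zero. By (22), $\kappa\mu=-\varphi\,dt$ on $Z_a$. Since $\kappa\ge\kappa_0$, the measure $\mu$ is absolutely continuous.

From now on $\mu$ denotes the density, extended by zero outside $I$. Then $\pi$ is absolutely continuous, with $\pi(0)=p_0$ and $\pi(1)=p_1$. For every $e$, the function $a\mu$ in (22) is absolutely continuous on $\mathbb R$.

Choose $e=\bar G_u^{\mathrm T}$, so that $a>0$ on $I\setminus Z$. This shows that $\mu$ is locally absolutely continuous on $[0,1]\setminus Z$, and that it vanishes at each endpoint of $I_j$ not in $Z$. Only $0$ and $1$ can be endpoints in $Z$.

**Step 6.** We examine $\mu$ on the singular set.

Let $\tau\in Z\setminus\Sigma$ and take $e$ as in (E1). Let $J\subset I$ be a compact interval, a neighbourhood of $\tau$, on which $c>0$ and $\kappa>0$. Put

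$$m=\mu+\varphi/c,\qquad\varphi_1=\frac d{dt}(\varphi/c)\in L^1(J).$$

Almost everywhere on $\{a=0\}$, the derivatives of $a$ and of $a\mu$ vanish. So (22) gives $m=0$ a.e. there, and we choose the representative that vanishes on all of that set. Where $a\neq0$, (22) reads

$$\dot m=cm/a+\varphi_1 .$$

Consider a component of $\{a>0\}\cap J$, with endpoints $t_1<t_2$. On it

$$
\frac d{dt}|m|\ge\frac{c|m|}a-|\varphi_1|,\tag{23}
$$

so $|m|$ has a limit in $[0,\infty]$ at $t_2$. If $a(t_2)=0$, this limit is zero. Otherwise, near $t_2$,

$$\frac d{dt}\log(a|m|)\ge\frac\kappa a-\frac{|\varphi_1|}{|m|}\ge-\frac{|\varphi_1|}{|m|},$$

and the last function is integrable. Then $|m|\ge\text{const}/a\ge\text{const}/(t_2-t)$ with positive constants, contradicting $m\in L^1$.

Integrating (23) now shows that $m/a$ is integrable on the component, and that

$$\int_{t_1}^{t_2}|\dot m|\le|m(t_2)|+2\int_{t_1}^{t_2}|\varphi_1| .$$

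If $a(t_1)=0$, integrability of $m/a$ forces $m(t_1+)=0$. Components of $\{a<0\}$ are treated by reversing time.

At most two components have an endpoint where $a\ne0$. Thus $m$ is a sum of absolutely continuous functions on $J$, one for each component, whose derivatives have summable $L^1$ norms. Hence $m$ and $\mu$ are absolutely continuous on $J$.

Now let $\tau\in\Sigma$ and take $e$ as in (E2). For $t\neq\tau$ near $\tau$ we have $a\dot\mu=c\mu+\varphi$, and $(t-\tau)c/a\to-s(\tau)$. For any $s>s(\tau)$ it follows that $|t-\tau||\dot\mu|\le s|\mu|+\text{const}$ near $\tau$. Gronwall's inequality yields

$$
|\mu|+|t-\tau||\dot\mu|=O(|t-\tau|^{-s}).\tag{24}
$$

**Step 7.** We return to the original constraints.

The measure $\mu$ multiplies a differentiated constraint, as in Gamkrelidze's treatment of state constraints [20, Chapter 6]. To undo the differentiation, define

$$p=\pi+\mu\bar G_x,\qquad\theta=\vartheta-\dot\mu,\qquad\sigma=(\theta\psi-p\bar f_uD^{\mathrm T})M^{-1},$$

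where $\dot\mu$ is the distributional derivative on $(0,1)$. Put $\sigma^0=-\mu(0)\psi(0)$ and $\sigma^1=\mu(1)\psi(1)$.

Steps 5 and 6 give the asserted regularity of $p$ and $\sigma$, and (24) gives (5). By (10),

$$
p\bar F_z+\theta\bar G_z=p\bar f_z+\sigma\bar h_z=\bar H_z .\tag{25}
$$

The definitions of $\pi$ and $\Gamma$ give $-\dot p=p\bar F_x+\theta\bar G_x=\bar H_x$. Since $\bar G_z=\psi\bar h_z$ on $Z$, integration by parts turns (21) into

$$\langle\bar H_w,w\rangle+\sigma^0\bar h_w(0)w(0)+\sigma^1\bar h_w(1)w(1)\le0 .$$

Test with $w=(\chi u_0,0)$ and $w=(0,\chi(v-\bar v))$, where $u_0$ is a constant vector, $v\in V$, and $\chi\ge0$ is smooth. Supports inside $(0,1)$ give (ii) and (iii). Supports shrinking to an endpoint give (vi). Condition (iv) and the signs of $r^0,r^1$ are the components that belong to $u',v'$. Condition (v) follows from $\pi(0)=p_0$ and $\pi(1)=p_1$.

It remains to prove nontriviality. Note that $\bar G_x\ne0$ on $Z\setminus\Sigma$, by (E1).

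Suppose that $(\lambda,\gamma,p,\sigma)=0$. Then $\theta=0$ and $\pi(0)=\pi(1)=0$. By (H4) and the definition of $p$, we get $\mu(0)=\mu(1)=0$. So $\mu$ vanishes at both ends of each $I_j$, while $\dot\mu=\vartheta_j$ on it. Hence $\mu=0$ and $\vartheta=0$, contradicting Step 5.

If $\Sigma=\emptyset$, then $(\bar G_x,\bar G_u)$ never vanishes on $I$. In that case $p=0$ already implies $\theta=0$ and $\sigma=0$, by (ii) and (25). This gives (i), and both theorems are proved. □

## 5. Proof of Theorem 3.3

Again take $L=0$. Let $\mathcal M$ be the vector space of tuples $(\lambda,\gamma,p,\sigma,\sigma^0,\sigma^1)$ with these properties:

- they have the regularity and growth stated in Theorem 3.2;
- they satisfy the equalities in (ii) and (iv)–(vi);
- $p\bar f$ agrees a.e. with a function $\mathcal H$ that is continuous off $\Sigma$.

**Step 1.** The space $\mathcal M$ is finite dimensional.

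By compactness, it suffices to prove this for the restrictions of $(p,\sigma)$ to a neighbourhood of each instant $\tau$. We use the notation of Section 4.

Off $Z$, the equation $\bar H_u=0$ determines $\sigma$ from $p$, and $p$ solves a linear differential equation. This settles the case $\tau\notin Z$. It also settles $\tau\in\Sigma$, because such a point is isolated in $Z$ and the distributions of order at most one supported at $\tau$ form a finite dimensional space.

Let $\tau\in Z\setminus\Sigma$. Take $e$ and $J$ as in Step 6 above, with $J$ disjoint from $\Sigma$. Put $\theta=\sigma\psi^{\mathrm T}$. The equation $\bar H_u=0$ gives $\sigma M=\theta\psi-p\bar f_uD^{\mathrm T}$, so (25) holds. Hence $P=p\bar F_ue$ satisfies

$$P=-a\theta,\qquad|\dot P+c\theta|\le\text{const}\,|p| .$$

Since $\theta\in L^1(J)$, the continuous function $P$ vanishes at every zero of $a$.

Suppose that $p=0$ at both ends of $J$. On a component of $\{a\ne0\}$ we have $\dot P\operatorname{sgn}\theta=-\operatorname{sgn}(a)\frac d{dt}|P|$, which has integral zero. On $\{a=0\}$ we have $\dot P=0$ a.e. Using the adjoint equation for the second inequality, we obtain

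$$\int_Jc|\theta|\le\text{const}\int_J|p|\le\text{const}\,|J|\int_J|\theta| .$$

The constants do not increase when $J$ shrinks. For short $J$ this forces $\theta=0$, $p=0$ and $\sigma=0$ on $J$. So $(p,\sigma)|_J$ is determined by two values of $p$, as required.

Every nonzero element of $\mathcal M$ satisfies the nontriviality condition of the relevant theorem. Indeed, at points of $Z\setminus\Sigma$ no nonzero covector annihilates both $D$ and $\bar h_x$. Thus $(\lambda,\gamma,p)=0$ implies that $\sigma^0=\sigma^1=0$ and that $\sigma=0$ off $\Sigma$.

**Step 2.** We apply the change of time of Dubovitskii and Milyutin (see [10]).

Choose finitely many pairs $t_i\in(0,1)\setminus Z$, $w_i\in\mathcal R(t_i)$. Consider the problem with states $(t,x)$, an additional control $v_0\ge0$, and dynamics

$$t'=v_0,\qquad x'=v_0f(t,x,w).$$

Keep the cost and the other constraints of (P), and require $t$ to run from $0$ to $1$. The reference process follows $(\bar x,\bar w)$ with $v_0=1$, except that a unit interval with $v_0=0$ and $w=w_i$ is inserted at each $t_i$.

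Any nearby process, composed with the least right inverse of $t(\cdot)$, gives a process of (P) with the same cost and with state close to $\bar x$. The constraints survive because the Lipschitz function $t(\cdot)$ maps null sets to null sets. The new reference process is therefore a weak local minimizer. The inserted intervals are regular, and the matrices (2) on the singular set are unchanged. So Theorem 3.2 applies.

Let $p^t$ be the costate of $t$. Condition (iii) for $v_0$ gives $p^t+pf=0$ a.e. where $v_0=1$, and $p^t+pf\le0$ on the inserted intervals. On those intervals (ii), (iv) and full rank give $\sigma=0$, so $p$ and $p^t$ are constant there.

Deleting the inserted intervals leaves an element of $\mathcal M$ with $\mathcal H=-p^t$. It satisfies all the sign and normal cone conditions of the theorem, and

$$
p(t_i)f(t_i,\bar x(t_i),w_i)\le\mathcal H(t_i)\quad\text{for all }i.\tag{26}
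$$

This element is nonzero. Otherwise $p^t$, and the multipliers of the endpoint conditions on $t$, would vanish as well.

The sign and normal cone conditions together with (26) define a closed cone in $\mathcal M$. As the finite family of pairs varies, the intersections of these cones with the unit sphere have the finite intersection property. The sphere is compact by Step 1. Hence one nonzero tuple satisfies (26) for all pairs at once. □

## 6. Proof of Theorem 3.4 and Proposition 3.5

Several of the problems below minimize a constant state $y$ that has free endpoints and does not appear in the linearized constraints. Its costate $p_y$ is then constant by (ii). By (v) it equals $\lambda$ at the initial time and zero at the final time. So in these problems

$$
\lambda=0,\qquad p_y=0.\tag{27}
$$

**Lemma 6.1.** *If $\varepsilon>0$ and $\varepsilon z'=(\tau-i)z-\varepsilon$ for $\tau\in[-2,2]$, then*
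$$|z(-2)|+|z(2)|\ge\sqrt{2\pi\varepsilon}\,\exp\big(3/(2\varepsilon)\big)-\varepsilon .$$

**Proof.** Let $k(\tau)=\exp(-(\tau^2/2-i\tau)/\varepsilon)$, so that $(kz)'=-k$. We have

$$\int_{\mathbb R}k=\sqrt{2\pi\varepsilon}\exp\Big(-\frac1{2\varepsilon}\Big),\qquad\int_{|\tau|>2}|k|\le\varepsilon\exp\Big(-\frac2\varepsilon\Big),\qquad|k(\pm2)|=\exp\Big(-\frac2\varepsilon\Big).$$

Integrating $(kz)'=-k$ over $[-2,2]$ gives the estimate. □

**Proof of Theorem 3.4.** Inside the given interval choose a compact interval $J$ near which $D$ has constant rank. Parametrize $J$ affinely by $\tau\in[-2,2]$, and let a prime denote $d/d\tau$. Write $\varepsilon=y^2$.

We define $Q$ near $J$ and extend it by a cutoff. It will be chosen so that every process with $0<\varepsilon\le1$ produces a solution $z$ of the equation in Lemma 6.1 with $|z|\le\text{const}\,|x|$. The lower bound in the lemma tends to infinity as $\varepsilon\to0$. Hence every process with $(x,y)$ uniformly small has $y=0$, and zero is a strong local minimizer. By (3), there are two cases.

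*Case 1: $\operatorname{corank}D\ge2$.* Take smooth orthonormal rows $\psi_1,\psi_2$ annihilating $D$, and put $z=(\psi_1+i\psi_2)Ex$. The state equation expresses $z'$ as a linear function of $(x,u)$ with smooth coefficients. Using that expression, set

$$\Theta=\frac{z'+1}{\tau-i},\qquad Q=\psi_1^{\mathrm T}\operatorname{Re}\Theta+\psi_2^{\mathrm T}\operatorname{Im}\Theta .$$

The constraint implies $z=\varepsilon\Theta$, which is the required equation.

*Case 2: $\operatorname{corank}D=1$.* Let $\psi$ be a smooth unit row annihilating $D$. Since $\psi\dot D=-\dot\psi D$, formula (3) shows that $\psi EB$ vanishes on $\ker D$. Put $\chi=\psi EBD^+$, where $D^+$ is the Moore–Penrose inverse. Then $\chi$ is smooth, $\chi D=\psi EB$ and $\chi\psi^{\mathrm T}=0$.

Take $Q=\psi^{\mathrm T}\Theta$, with a scalar $\Theta$ to be chosen, and put $\eta=\psi Ex$. The constraint implies $\eta=\varepsilon\Theta$ and $\chi Du=-\chi Ex$. Therefore

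$$\dot\eta=\Big(\frac d{dt}(\psi E)+\psi EA-\chi E\Big)x .$$

So along processes $\eta'$ is a linear function of $x$, and $\eta''$ is a linear function of $(x,u)$. The coefficients are smooth and do not depend on $\Theta$. Using these expressions, set

$$\Theta=\frac{1+\eta+2\tau\eta'-y^2\eta''}{1+\tau^2}.$$

Then $\eta=\varepsilon\Theta$ becomes $(\varepsilon\frac d{d\tau}-\tau)^2\eta+\eta=\varepsilon$. Thus $z=(\tau+i)\eta-\varepsilon\eta'$ solves the required equation.

The assertion $\lambda=0$ is (27). Problem (7) is covered directly by Lemma 6.1. In it, $\bar H_u=0$ says that the costate of $z$ is zero. The adjoint equation then gives $(t-i)q=0$, so $q=0$. Finally, (v) gives $\sigma^0=\sigma^1=0$. □

**Proof of Proposition 3.5.** Since the endpoints are free, $\gamma=0$ throughout. In (a) and (b) also $\sigma^0=\sigma^1=0$.

(a) In each of the following problems $\dot x=u$, and the only possibly nonzero entry of $\Upsilon(0,s)$ is $s-s_0$.

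For $0<s_0<1$, minimize $x(1)$ subject to $tu-s_0x=0$. On each side of the origin $x$ is a multiple of $|t|^{s_0}$. So zero is the only process with bounded control. The multiplier equations are

$$p+tq=0,\qquad\dot p=s_0q,\qquad p(-1)=0,\qquad p(1)=-\lambda.$$

Hence $p=0$ for $t<0$ and $p=-\lambda t^{-s_0}$ for $t>0$. Nontriviality requires $\lambda>0$.

For $s_0=0$, minimize $x(1)-x(-1)$ subject to $tu=0$. Every process has cost zero. Here $p\equiv-\lambda$ and $tq=\lambda$, so $q\in L^1$ forces $\lambda=0$ and $p=0$.

For $s_0=1$, minimize a constant state $y$ subject to $tu-x-y^2t=0$. On each side of the origin $x=y^2t\log|t|+\text{const}\cdot t$, so boundedness of $u$ forces $y=0$. The costate $p$ of $x$ satisfies $t\dot p=-p$ off the origin and $p(\pm1)=0$. If $p\in L^1$, then $p=0$ and $q=\dot p=0$. By (27), all multipliers vanish.

(b) Minimize a constant state $y$ subject to

$$\dot z=u,\qquad(t+iy^2)^2u-iz-y^2t=0,\qquad z,u\in\mathbb C .$$

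The linearized constraint is $t^2u-iz$, which gives the assertions on $Z$ and $\Upsilon$.

Let $\varepsilon=y^2>0$ and $\tau=t+i\varepsilon$. Differentiating the constraint gives

$$\frac d{dt}\big(\exp(i/\tau)\,\tau^2u\big)=\varepsilon\exp(i/\tau).$$

Integrate over $|t|\le\sqrt\varepsilon$. In the $\tau$-plane this segment is a chord of the circle $|\tau|=R$, where $R^2=\varepsilon+\varepsilon^2$. On the arc below the chord,

$$|\exp(i/\tau)|=\exp(\operatorname{Im}\tau/R^2)\le3 .$$

Chord and arc enclose the origin, where $\exp(i/\tau)$ has residue $i$. Therefore

$$6R^2\|u\|_\infty\ge2\pi\varepsilon(1-3R).$$

For small $y\neq0$ this gives $\|u\|_\infty>1$. So zero is a weak local minimizer.

In complex notation the multiplier equations for $z$ are $p=-t^2q$ and $\dot p=iq$, with $p(\pm1)=0$. They force $p$ and $q$ to vanish off the origin. Thus $q$ is a finite combination of derivatives of the Dirac mass, and $iq=-\frac d{dt}(t^2q)$. The highest derivative on the left does not occur on the right, so $q=0$ and $p=0$. Now use (27).

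(c) Minimize a constant state $y$ subject to $\dot x=u_1$ and $x-y^2u_2=0$. Take $\bar x=\bar y=\bar u_1=0$ and $\bar u_2=\operatorname{sgn}t$. Then $\bar b_u=0$ and $\bar b_x\bar f_u=(1,0)$, so (2) is constant and of corank one.

If $y\ne0$, then $u_2=x/y^2$ is continuous and cannot be uniformly close to $\bar u_2$. Hence the reference process is a weak local minimizer. Condition (ii) makes the costate of $x$ vanish, and then $q$. Conditions (v) and (27) show that the remaining multipliers vanish. □
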